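\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\MF}{\mathcal{M}^F}

\begin{document}

\title{Generic identification of population size from covariate exclusions and
randomization in acyclic capture-recapture designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capture-recapture estimates usually rest on a constraint on the joint distribution
of the $K$ capture indicators. When samples refer individuals to one another and
share unrecorded causes, the design may guarantee no such constraint. We determine
exactly when the population size can still be recovered, generically, from
covariates that are randomized or are known not to act on some of the samples. We
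treat all acyclic designs with independent hidden causes, finite-valued baseline
covariates recorded only on captured individuals, and positive cell probabilities.
``Generically'' means for almost every capture mechanism with sufficiently many
hidden states. A polynomial-time test divides the designs into two classes. In the
first, the population size is generically determined up to finitely many values,
and uniquely if every non-randomized covariate has at least three levels. In the
second it is generically not determined, and the ambiguity always has the same
form: unseen individuals can be added in proportion to the number missed by one
fixed set of samples. We then characterize the systems of samples for which some
choice of covariates or randomization gives generic identification, and show that
one coin per individual suffices for them. With one coin per individual and sample,
the referrals and hidden causes need not be known: generically, the data reveal
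whether the population size is identified and, if so, its value. We also give
asymptotically normal estimators.
\end{abstract}

\section{Introduction}

Registries, sentinel sites and routine surveys each record part of a population,
and capture-recapture methods use their overlap to estimate the part that none of
them recorded. The overlap alone does not determine the answer. You et al.\
\cite{you} formalized the missing ingredient as a single constraint on the
distribution of the capture indicators. They showed that different constraints give
very different estimands, and concluded that the constraint ought to be secured by
the design of the study; see also \cite{aleshin}. This advice is hard to follow.
Sources refer individuals to one another \cite{jones}, and unrecorded traits make
some individuals easier to catch \cite{link}. With enough of either, the design
places no equality constraint on the capture table.

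Covariates have mostly been used to make a constraint more plausible, by imposing
it within strata \cite{das,dulce}, or as further variables in log-linear and latent
class models \cite{stang}. Wildlife biology has long used them in another way. The
change-in-ratio method uses a trait, such as sex, that affects a harvest but not
the surveys before and after it. The catch-effort method uses known variation in
effort \cite{kelker,leslie,seber}. In the same spirit, Wolter \cite{wolter} used a
known sex ratio, and Evans and Didelez \cite{didelez} used marginal structure to
undo selection bias. These methods compare strata. We know of no general account of
when such comparisons identify a population size in the presence of referrals and
hidden causes.

In this paper we give one. Theorem \ref{main} is a necessary and sufficient
graphical criterion for generic identification, up to finitely many values, in
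acyclic designs with observational and randomized baseline covariates. The value is
generically unique except in one situation involving binary observational
covariates, and that exception is real. Counterparts of the three classical methods
appear as special cases, together with two further mechanisms. When the criterion
fails, the theorem describes the ambiguity. Theorem \ref{experiment} determines
what the best experiment can achieve. Theorem \ref{unknown} shows that a factorial
experiment makes the identification assumption generically testable, so that the
analyst no longer has to select it in advance.

Our tools come from the theory of causal diagrams with hidden variables. We use the
factorization of Tian and Pearl \cite{tian}, which generalizes the constraint found
by Robins \cite{robins} and by Verma and Pearl \cite{verma}. The linked sets
defined below correspond to the parameterizing sets of Evans \cite{evans18} and,
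for pairs, to the densely connected vertices of \cite{ser}. Lemma \ref{perturb}
adapts constructions in \cite{evans18,evans21}. That literature determines which
equalities a diagram imposes on a fully observed distribution. Our question is
whether they determine one missing cell in every stratum. Often they do not, even
when they far outnumber the missing cells.

\subsection{Paper outline}
Section \ref{formulation} defines the model and states the criterion. Section
\ref{sec:experiment} treats the choice of an experiment, and section
\ref{sec:unknown} treats unknown designs. Section \ref{sec:estimation} covers
estimation, section \ref{sec:examples} gives examples, and section
\ref{sec:discussion} summarizes. All proofs are in the appendix.

\section{Statistical formulation of the identification problem}\label{formulation}

\subsection{The data and the target quantity}
Let $V=\{1,\dots,K\}$ index the samples. Each of $N$ independent individuals has a
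capture pattern $B\in\{0,1\}^V$ and baseline covariates $X=(X_a:a\in W)$. Each
$X_a$ takes finitely many values, which include $0$ and $1$. The joint distribution
$P^*$ of $(B,X)$ is strictly positive. We observe $(B,X)$ only for the $n$
individuals with $B\ne0$. Given $n$, these are independent draws from
$P=P^*(\cdot\mid B\neq0)$. As in \cite{you}, the target is $\psi=P^*(B\ne0)$, and
$N$ is estimated by dividing $n$ by an estimate of $\psi$.

Two full-data distributions are \emph{equivalent} if they give the same $P$. Every
distribution equivalent to $P^*$ has the form
\begin{equation}\label{inflate}
\tilde P^*(b,x)=\frac{P^*(x)\{P^*(b\mid x)+t(x)I(b=0)\}}{1+E\,t(X)},
\qquad t(x)>-P^*(0\mid x),
\end{equation}
where $E$ is expectation under $P^*$. Its target is $\psi/\{1+E\,t(X)\}$. Thus
$t(x)$ is the relative change in the size of stratum $x$. For $R\subseteq V$ we
write
\[
\sigma_R(x)=P^*(B_R=0\mid x),\qquad \sigma_\emptyset=1 .
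\]

\subsection{Designs and the full-data model}
A \emph{design} specifies three things.
\begin{enumerate}
\item For each sample $k$, a set of parents
$\pa(k)\subseteq W\cup\{1,\dots,k-1\}$. These are the covariates and earlier
captures that may directly affect capture by $k$. We write $v\to k$ if
$v\in\pa(k)$, and call $k$ a child of $v$.
\item A family $\mathcal F$ of subsets of $V$. For each $F\in\mathcal F$, a hidden
cause $U_F$ may affect the samples in $F$. The hidden causes are independent of
each other and of $X$, and have arbitrary distributions.
\item Which covariates are \emph{randomized}. Each of these has a known
distribution and is independent of all other covariates. The remaining covariates
are \emph{observational}, and their joint distribution is unknown.
\end{enumerate}
The full-data model $\MF$ consists of the strictly positive distributions whose
covariates obey item 3 and for which
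\begin{equation}\label{model}
P^*(b\mid x)=E\prod_{k\in V}g_k\bigl(b_k\mid (b,x)_{\pa(k)},\,(U_F:k\in F)\bigr)
\end{equation}
for some conditional probabilities $g_k$. A covariate that shifts the distribution
of $U_F$ can be accommodated by making it a parent of every sample in $F$.

A \emph{mechanism} $\theta$ consists of the covariate distribution, finite
distributions for the hidden causes, and the tables $g_k$, all with positive
entries. It generates a distribution $P^*_\theta$. A statement holds
\emph{generically} if there is a $q_0$ such that, for every choice of at least
$q_0$ states for each hidden cause, it holds for Lebesgue-almost every $\theta$.
Only the true mechanism is taken to be generic. Its competitors range over all of
$\MF$.

\subsection{Linked sets and exclusions}
Let $\an(k)$ consist of $k$ and the samples with a directed path to $k$. A set of
samples is \emph{ancestral} if it contains $\an(k)$ whenever it contains $k$. Two
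samples are \emph{siblings} if some $F\in\mathcal F$ contains both. The words
\emph{connected} and \emph{component} refer to the sibling relation restricted to
the set in question. Let $\dis(k)$ be the component of $k$ in $\an(k)$. For
$C\subseteq V$ put $\pa(C)=\bigcup_{k\in C}\pa(k)$. The \emph{sinks} of $C$ are the
members of $C\setminus\pa(C)$.

A nonempty connected set $C\subseteq V$ \emph{links} $S\subseteq V\cup W$ if
\[
\text{sinks of }C\ \subseteq\ S\ \subseteq\ C\cup\pa(C).
\]
We call $S$ \emph{linked} if some $C$ links it. A sample is linked to each of its
parents and siblings. Lemma \ref{algorithm} decides in polynomial time whether a
pair is linked.

An \emph{exclusion} is a pair $(a,R)$, with $a\in W$ and $R\subseteq V$, of one of
two kinds:
\begin{itemize}
\item $R=\an(k)\setminus\{k\}$ for a sample $k$ with $a\notin\pa(\dis(k))$;
\item $R=\emptyset$ and $a$ is randomized.
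\end{itemize}
In the first kind, the chance that $k$ catches an individual missed by all of $R$
does not depend on $x_a$.

\subsection{Identifiability from the distribution of the data}
Consider the following conditions on a design. Each can be checked in polynomial
time.
\begin{description}
\item[(C1)] Some two samples are not linked.
\item[(C2)] Some covariate $a$ and sample $k$ are not linked, although
$a\in\pa(\dis(k))$.
\item[(C3)] There are exclusions $(a,R)$ and $(a',R')$, where $a=a'$ is allowed,
and a sample in $R\setminus R'$ that is linked to $a$ and to $a'$.
\end{description}

\begin{theorem}\label{main}
(a) If (C1), (C2) or (C3) holds, then generically only finitely many members of
$\MF$ are equivalent to $P^*_\theta$. Generically $P^*_\theta$ is the only one if
(C1) or (C3) holds, or if (C2) holds for a covariate that is randomized or has at
least three values.

(b) If none of the conditions holds, there is an ancestral set $L$, possibly empty
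and depending only on the design, with the following property. Any two equivalent
members of $\MF$ are related by \eqref{inflate} with
\begin{equation}\label{phantom}
t(x)=u(x)\,\sigma_L(x),
\end{equation}
where $u$ depends only on the covariates that occur in no exclusion. Generically,
every sufficiently small function $u$ of these covariates gives a member of $\MF$.
The values of $\psi$ compatible with $P$ then include an open interval around the
true value.
\end{theorem}

Condition (C1) covers the independence and conditional independence constraints
considered in \cite{you}, when the design implies them. If (C1) fails, the design
implies no equality constraint on the capture table of a stratum
\cite{evans18,ser}. Conditions (C2) and (C3) therefore give identification where no
constraint of that type holds by design, and part (b) shows that there are no other
generic ways to obtain it. Part (b) is also useful when identification fails. If
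every covariate occurs in an exclusion, then $u$ is a constant, so learning the
capture probability in one stratum determines it in all strata.

The qualification about binary observational covariates cannot be removed.

\begin{proposition}\label{binary}
Let $X$ be binary and observational, with arrows $X\to1$, $X\to2$, $1\to2$,
$2\to3$ and one hidden cause on $\{1,3\}$. This design satisfies (C2). For a
nonempty open set of mechanisms, at least two values of $\psi$ are compatible with
$P$.
\end{proposition}

\section{Identification by experiment}\label{sec:experiment}

An investigator can seldom remove referrals or hidden causes, but may be able to
vary the effort that a source spends on an individual. This needs no list of the
population, since the coin can be a random function of an identifier that is read
on contact. The coin must act before any referral is made.

Call the arrows between samples, together with $\mathcal F$, the \emph{capture
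structure}. A pair $(R,k)$ is \emph{free} if $R$ is a nonempty ancestral set,
$k\notin R$, every sample that is a parent of $k$ lies in $R$, and $k$ has no
sibling in $R$.

\begin{theorem}\label{experiment}
(a) If a capture structure has no free pair, then every design with that structure
falls under Theorem \ref{main}(b), with $L=\emptyset$. This holds for any number of
observational and randomized covariates and any arrows from them.

(b) Let $(R,k)$ be free, and let the only covariate be a fair coin $Z$ that is a
parent of a sample in $R$ and not of $k$. Put $c_z=P(B_R\ne0,Z=z)$ and
$d_z=P(B_R=0,B_k=1,Z=z)$. For every member of $\MF$ with $c_0\neq c_1$, which is
the generic case,
\begin{equation}\label{closed}
\psi=\frac{d_0-d_1}{2(d_0c_1-d_1c_0)} .
\end{equation}
\end{theorem}

So if any choice of covariates generically identifies the population size, one coin
does.

\section{Evaluating the assumption when the design is unknown}\label{sec:unknown}

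Theorems \ref{main} and \ref{experiment} take the capture structure as known. We
now drop that requirement. In the \emph{factorial experiment}, the covariates are
independent fair coins $Z=(Z_1,\dots,Z_K)$, and $Z_k$ is a parent of sample $k$
only. For a nonempty $R\subset V$ and $k\notin R$, put
\[
c(z)=P(B_R\ne0,Z=z),\qquad d(z)=P(B_R=0,B_k=1,Z=z).
\]
We say that $(R,k)$ \emph{passes} if $c$ depends only on $z_R$ and there are a
number $\nu$ and a function $h$ with
\begin{equation}\label{line}
d(z)=h(z_k)\{\nu-c(z)\}\qquad\text{for all }z .
\end{equation}
This is a property of $P$ alone. It does not use the order of the samples.

\begin{theorem}\label{unknown}
Consider the factorial experiment on any capture structure. Generically, the pairs
that pass are exactly the free pairs, and for each of them \eqref{line} forces
$\nu=2^{-K}/\psi$. Hence, generically, either some pair passes and reveals $\psi$,
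or none passes and Theorem \ref{experiment}(a) applies.
\end{theorem}

Suppose that an analyst assumes an identifying capture structure that is wrong. It
has a free pair, by Theorem \ref{experiment}. If it is compatible with $P$, that
pair passes. Generically, therefore, a wrong identifying structure is either
contradicted by $P$ or gives the correct $\psi$. In contrast, a constraint that
leaves the observed distribution unrestricted, as in \cite{you}, can never be
contradicted.

\section{Estimators of the target parameter, and inference}\label{sec:estimation}

Let $\mathcal M$ be the set of observed distributions generated by $\MF$. For
$P\in\mathcal M$ let $\Psi(P)$ be the supremum of the compatible values of $\psi$,
and set $\Psi=0$ elsewhere. Let $\hat P_n$ maximize the likelihood over the closure
$\overline{\mathcal M}$.

\begin{theorem}\label{efficient}
Suppose that the uniqueness statement of Theorem \ref{main}(a) applies. Then,
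generically, $\Psi(\hat P_n)$ is an asymptotically linear and efficient estimator
of $\psi$.
\end{theorem}

A simpler estimator is available under Theorem \ref{experiment}(b). Substitute the
empirical distribution $P_n$ in \eqref{closed}. With $\Delta=d_0c_1-d_1c_0$, the
delta method gives the influence curve
\[
\psi+\frac{(-1)^Z}{\Delta}\Bigl\{\bigl(\tfrac12-\psi c_{1-Z}\bigr)I(B_R=0,B_k=1)
+\psi\,d_{1-Z}\,I(B_R\ne0)\Bigr\},
\]
whose empirical variance yields a Wald interval. This estimator need not be
efficient. It uses four counts for any $K$, so it does not require every capture
pattern to be observed.

In the factorial experiment, accept $(R,k)$ if $P_n$ is within Euclidean distance
$n^{-1/4}$ of a distribution for which it passes. The proof of Theorem
\ref{unknown} shows that, for a pair that is not free, $P$ is generically at
positive distance from all such distributions. So the accepted pairs are the free
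pairs with probability tending to one. If there is one, take the first in a fixed
order and apply \eqref{closed} with the coin of a fixed member of $R$. The formula
remains valid, as is seen by summing \eqref{line} over the other coins. The Wald
interval then has asymptotically correct coverage at generic mechanisms.

\section{Examples}\label{sec:examples}

In all of these examples every two samples are linked.

\paragraph{Catch-effort.} Let $Z\to1\to2$, with no hidden cause. If $Z$ is
randomized, then $(Z,\{1\})$ and $(Z,\emptyset)$ are exclusions and (C3) holds. If
$Z$ is observational, Theorem \ref{main}(b) applies with $L=\{1\}$, however many
values $Z$ takes.

\paragraph{Change-in-ratio.} Take three samples with all three arrows and no hidden
cause. Let an observational $X$ act on sample 2 only. Then $(X,\{1,2\})$ and
$(X,\emptyset)$ are exclusions, and sample 2 gives (C3).

\paragraph{Crossed exclusions.} On the same samples, let an observational $X_1$ act
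on samples 1 and 2, and an observational $X_2$ on samples 2 and 3. The exclusions
are $(X_1,\{1,2\})$ and $(X_2,\emptyset)$. Neither is enough alone, but together
they give (C3).

\paragraph{Identification through a hidden cause.} Let $X\to1\to2\to3$, with a
hidden cause on $\{1,3\}$. Then $X$ is not linked to sample 3, but is a parent of
$\dis(3)=\{1,3\}$. By (C2), an observational $X$ with three values generically
identifies $\psi$. Adding the arrow $1\to3$ destroys identification.

\paragraph{Three surveillance systems.} For schistosomiasis surveillance, You et
al.\ \cite{you} suggest letting a national survey inform two other systems that are
run independently, so that $2\leftarrow1\to3$. Suppose that systems 2 and 3 share a
hidden cause after all. Their conditional independence is lost, but $(\{1\},2)$ is
free, so randomizing the effort of the national survey restores identification. If
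instead there are hidden causes on $\{1,2\}$ and on $\{1,3\}$, no pair is free, and
no choice of covariates gives generic identification.

\section{Discussion}\label{sec:discussion}

\subsection{Summary table}
\begin{center}
\begin{tabular}{lll}
\toprule
Condition & Simplest instance & Generic values of $\psi$\\
\midrule
(C1) & two independent samples & one\\
(C3), $a=a'$ randomized & catch-effort & one\\
(C3), $a=a'$ observational & change-in-ratio & one\\
(C3), $a\neq a'$ & crossed exclusions & one\\
(C2), randomized or $\ge3$ values & hidden cause on $\{1,3\}$ & one\\
(C2), binary observational & Proposition \ref{binary} & finitely many\\
none & hidden cause on all of $V$ & include an interval\\
\bottomrule
\end{tabular}
\end{center}

A design can secure identification without securing any constraint on the capture
table, and randomization can expose a wrong assumption. These results have limits.
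They are generic and pointwise, and they give no uniform guarantee near exceptional
mechanisms, such as a coin with almost no effect. A subpopulation that no sample
can ever catch is also exceptional, and Theorem \ref{unknown} cannot detect it.
Finally, we have not treated cyclic referrals, covariates affected by capture, or
restrictions on the joint distribution of the observational covariates.

\begin{thebibliography}{99}\small
\bibitem{you} Y. You, M. van der Laan, P. Collender, Q. Cheng, A. Hubbard,
N. P. Jewell, Z. T. Hu, R. Mejia and J. Remais. Estimation of population size based
on capture recapture designs and evaluation of the estimation reliability.
arXiv:2105.05373, 2021.
\bibitem{aleshin} S. Aleshin-Guendel, M. Sadinle and J. Wakefield. The central role
of the identifying assumption in population size estimation. arXiv:2101.09304.
\bibitem{jones} H. E. Jones, M. Hickman, N. J. Welton, D. De Angelis, R. J. Harris
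and A. E. Ades. Recapture or precapture? Fallibility of standard capture-recapture
methods in the presence of referrals between sources. \emph{Am. J. Epidemiol.} 179,
2014.
\bibitem{link} W. A. Link. Nonidentifiability of population size from
capture-recapture data with heterogeneous detection probabilities.
\emph{Biometrics} 59, 2003.
\bibitem{das} M. Das, E. H. Kennedy and N. P. Jewell. Doubly robust
capture-recapture methods for estimating population size. arXiv:2104.14091.
\bibitem{dulce} M. Dulce Rubio and E. H. Kennedy. Population size estimation with
many lists and heterogeneity: a conditional log-linear model among the unobserved.
arXiv:2407.03539.
\bibitem{stang} E. Stanghellini and P. G. M. van der Heijden. A multiple-record
systems estimation method that takes observed and unobserved heterogeneity into
account. \emph{Biometrics} 60, 2004.
\bibitem{kelker} G. H. Kelker. Estimating deer populations by a differential
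hunting loss in the sexes. \emph{Proc. Utah Acad. Sci. Arts Lett.} 17, 1940.
\bibitem{leslie} P. H. Leslie and D. H. S. Davis. An attempt to determine the
absolute number of rats on a given area. \emph{J. Anim. Ecol.} 8, 1939.
\bibitem{seber} G. A. F. Seber. \emph{The Estimation of Animal Abundance and
Related Parameters}. Griffin, 2nd edition, 1982.
\bibitem{wolter} K. M. Wolter. Capture-recapture estimation in the presence of a
known sex ratio. \emph{Biometrics} 46, 1990.
\bibitem{didelez} R. J. Evans and V. Didelez. Recovering from selection bias using
marginal structure in discrete models. \emph{UAI Workshop on Advances in Causal
Inference}, 2015.
\bibitem{tian} J. Tian and J. Pearl. On the testable implications of causal models
with hidden variables. \emph{UAI}, 2002.
\bibitem{robins} J. M. Robins. A new approach to causal inference in mortality
studies with a sustained exposure period. \emph{Math. Modelling} 7, 1986.
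\bibitem{verma} T. Verma and J. Pearl. Equivalence and synthesis of causal models.
\emph{UAI}, 1990.
\bibitem{evans18} R. J. Evans. Margins of discrete Bayesian networks. \emph{Ann.
Statist.} 46, 2018.
\bibitem{ser} I. Shpitser, R. J. Evans and T. S. Richardson. Acyclic linear SEMs
obey the nested Markov property. \emph{UAI}, 2018.
\bibitem{evans21} R. J. Evans. Dependency in DAG models with hidden variables.
arXiv:2106.07523.
\bibitem{rosset} D. Rosset, N. Gisin and E. Wolfe. Universal bound on the
cardinality of local hidden variables in networks. \emph{Quantum Inf. Comput.} 18,
2018.
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}.
Springer, 1998.
\bibitem{birch} M. W. Birch. A new proof of the Pearson--Fisher theorem. \emph{Ann.
Math. Statist.} 35, 1964.
\end{thebibliography}

\section{Appendix}

Sections \ref{a:kernels}--\ref{a:pair} contain the lemmas. Sections \ref{a:suff}
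and \ref{a:nec} prove Theorem \ref{main}, and the remaining sections prove the
other results. We write $\chi_S(b)=(-1)^{\sum_{i\in S}b_i}$, and $e_i$ for the
pattern whose only $1$ is at $i$.

Two facts about linked sets are used throughout. First, if $C$ links $S$, then $C$
contains the last sample of $S$. Indeed, the last member of $C$ is a sink, so it
lies in $S$, and no sample in $C\cup\pa(C)$ comes after it. Second, if $C$ links
$S$, $C'$ links $S'$ and $C\cap C'\ne\emptyset$, then $C\cup C'$ links $S\cup S'$.

\subsection{Kernels}\label{a:kernels}
For $R\subseteq V$ put $Q_R=E\prod_{i\in R}g_i$. This is a positive function of
$(b,x)$ that depends only on the coordinates in $R\cup\pa(R)$. We have
$Q_\emptyset=1$ and $Q_V=P^*(b\mid x)$.

\begin{lemma}[Tian and Pearl]\label{tp}
(a) If $A\subseteq R$ and $\pa(A)\cap R\subseteq A$, then
$Q_A=\sum_{b_{R\setminus A}}Q_R$. In particular, $Q_A=P^*(b_A\mid x)$ for ancestral
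$A$.

(b) If $D$ is a union of components of $R$, then $Q_R=Q_DQ_{R\setminus D}$ and
$Q_D=\prod_{i\in D}Q_{R_{\le i}}/Q_{R_{<i}}$. Here $R_{\le i}$ and $R_{<i}$ are the
members of $R$ up to $i$ and before $i$.
\end{lemma}

\begin{proof}
For (a), sum out the members of $R\setminus A$ from last to first. Each then occurs
only in its own factor, which sums to one. For (b), the factors in $D$ and in
$R\setminus D$ involve disjoint sets of hidden causes, which gives the first
identity. Applied to $R_{\le i}$ and $R_{<i}$, it shows that the $i$th quotient
equals $Q_{D_{\le i}}/Q_{D_{<i}}$. These quotients telescope.
\end{proof}

\subsection{Perturbations and genericity}

\begin{lemma}\label{perturb}
Let $\theta$ be a mechanism and $C$ a nonempty connected set. Let
$\Gamma=\chi_{C\setminus\pa(C)}\prod_{v\in\pa(C)}f_v$, where $f_v$ is any function
of the single coordinate $v$ of $(b,x)$. After independent fair signs are appended
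to the hidden causes, there are mechanisms $\theta_\delta$, tending to $\theta$ as
$\delta\to0$, under which $Q_R$ increases by $\delta\,\Gamma\,Q_{R\setminus C}$ if
$C\subseteq R$ and is unchanged otherwise.

Several such perturbations can be made at once. Then $Q_R$ is a polynomial in their
sizes, and its linear part is the sum of the separate changes. There are no higher
terms if all the perturbations use the same $C$.
\end{lemma}

\begin{proof}
Write $\Gamma=\prod_{i\in C}(-1)^{b_i}\varphi_i$, with $\varphi_i$ a function of
the coordinates in $\pa(i)$. To do so, give the factor $f_v$, multiplied by
$(-1)^{b_v}$ if $v\in C$, to one child of $v$ in $C$. Choose a spanning tree of $C$
for the sibling relation. For each edge $e$, append a sign $\xi_e$ to a hidden
cause shared by its endpoints. For $i\in C$, add
\[
\epsilon_i(-1)^{b_i}\varphi_i\prod_{e\ni i}\xi_e
\]
to $g_i$, where $\prod_i\epsilon_i=\delta$ and $|\epsilon_i|=|\delta|^{1/|C|}$. For
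small $\delta$ the result is still a conditional probability.

Expand the product that defines $Q_R$. A term that uses the added summand on
$C'\subseteq C$ has mean zero if some tree edge has exactly one endpoint in $C'$.
Only $C'=\emptyset$ and $C'=C$ remain. For several perturbations, use independent
signs. The surviving terms then correspond to families of perturbations whose sets
are pairwise disjoint.
\end{proof}

If $C$ links $S\cup T$, with $S\subseteq V$ and $T\subseteq W$, we may take
$\Gamma=\chi_S\,I(x_T=z)$ for any $z$.

Splitting a hidden state into two copies does not change $P^*_\theta$. So a
rational function of $P^*_\theta$ that is nonzero for one mechanism is generically
nonzero. We also need a stronger principle, for which we use standard facts about
semialgebraic sets \cite{bcr}. By Carath\'eodory's theorem, applied to one hidden
cause at a time, a bounded number of hidden states generates all of $\MF$
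\cite{rosset}. Hence $\MF$ is semialgebraic. So are the sets of its members that
have more than one, or infinitely many, equivalents in $\MF$.

\begin{lemma}\label{generic}
Let $\mathcal B\subseteq\MF$ be semialgebraic. Suppose that every mechanism has
arbitrarily small perturbations, as in Lemma \ref{perturb} and with a fixed
collection of signs, whose distributions lie outside $\mathcal B$. Then generically
$P^*_\theta\notin\mathcal B$.
\end{lemma}

\begin{proof}
Let $d$ be the largest rank of the polynomial map $\theta\mapsto P^*_\theta$, over
all numbers of hidden states. By splitting states, this rank is attained for all
sufficiently large state spaces, and then it is attained almost everywhere. Fix
such state spaces.

If the preimage of $\mathcal B$ has positive measure, it contains an open set $O$,
because it is semialgebraic. Take $\theta\in O$ of rank $d$ and append the signs.
In the enlarged parameter space the rank is $d$ throughout a neighbourhood of
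$\theta$. By the constant rank theorem, a smaller neighbourhood is mapped into a
$d$-dimensional manifold. The image of $O$ covers a neighbourhood of $P^*_\theta$
in this manifold. So all sufficiently small perturbations of $\theta$ give
distributions in $\mathcal B$, a contradiction.
\end{proof}

\subsection{The constraint carried by a pair that is not linked}\label{a:pair}
Let $k$ be a sample, and let $j$ be a covariate or an earlier sample. Put
$A_0=\an(k)$ if $j$ is a covariate, and $A_0=\an(j)\cup\an(k)$ otherwise. For
$r=0,1,\dots$ proceed as follows.
\begin{enumerate}
\item Let $D_r$ be the component of $k$ in $A_r$. If $j\notin D_r\cup\pa(D_r)$,
stop and put $J=r$.
\item Let $A_{r+1}$ consist of the members of $D_r$ that have a directed path
within $D_r$, possibly of length zero, to $j$ or $k$. If $A_{r+1}=D_r$, stop.
\end{enumerate}

\begin{lemma}\label{algorithm}
The procedure ends within $K$ rounds. It stops in step 1 if and only if $j$ and $k$
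are not linked.
\end{lemma}

\begin{proof}
Each completed round removes a sample. If the procedure stops in step 2, then $D_r$
links $\{j,k\}$. Conversely, let $C$ link $\{j,k\}$. Then $k\in C$, and every
member of $C$ has a directed path within $C$ to a sink, which is $j$ or $k$. By
induction $C\subseteq D_r$ for all $r$, so step 1 never stops the procedure.
\end{proof}

Assume from now on that the pair is not linked. Then $j\notin\pa(k)$. Write
$R^-=R\setminus\{k\}$, $M_r=D_r\setminus A_{r+1}$ and $M=\bigcup_{r<J}M_r$. The set
$M$ contains neither $j$, nor $k$, nor any parent of $k$. Put
$y_r=Q_{A_r}/Q_{A_r^-}$, evaluated at $b_k=1$. By Lemma \ref{tp},
\[
y_r=\frac{Q_{D_r}}{Q_{D_r^-}},\qquad
y_{r+1}=\sum_{b_{M_r}}\frac{Q_{D_r^-}}{Q_{A_{r+1}^-}}\,y_r .
\]
The first identity shows that, for every member of $\MF$,
\begin{equation}\label{constraint}
y_J\text{ does not depend on coordinate }j .
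\end{equation}
Fix a stratum $x$, and let $\mu$ be the distribution of $B_{A_0^-}$ in it. By Lemma
\ref{tp}, the kernels $Q_{D_r^-}$ and $Q_{A_r^-}$ are obtained from $\mu$
successively by sums, products and quotients. So for $J\ge1$,
\begin{equation}\label{formula}
y_J=\sum_{b_M}w(b;\mu)\,Q_{D_0}(b)\big|_{b_k=1},
\end{equation}
where $w$ is a rational function of $\mu$ that is positive for positive $\mu$ and
does not involve $b_{M_0}$.

We next compute the effect of \eqref{inflate} on $Q_{D_0}$. Write $t=t(x)$. In the
following lemma all indices range over $A_0$.

\begin{lemma}\label{rho}
Let $P^*,\tilde P^*\in\MF$ satisfy \eqref{inflate}. At a pattern whose first $1$ in
$A_0$ is at $i$, we have $\tilde Q_{D_0}=\rho_iQ_{D_0}$, where $\rho_i$ is a
rational function of $\mu$ and $t>-\mu(0)$ that equals $1$ at $t=0$.

Suppose that $t\ne0$, $m\in D_0$, and some member of $A_0\setminus D_0$ lies in
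$(m,i]$. Then $\rho_i-\rho_m$ has the sign of $-t$ if $i\in D_0$, and the sign of
$t$ if $i\notin D_0$.
\end{lemma}

\begin{proof}
By Lemma \ref{tp}, $Q_{D_0}=\prod_{i\in D_0}P^*(b_i\mid b_{<i},x)$. Let
$\sigma_{<i}$ and $\sigma_{\le i}$ be the probabilities of no capture in $A_0$
before $i$ and up to $i$. A conditional probability changes under \eqref{inflate}
only when $b_{<i}=0$. It is then multiplied by $1/(1+t/\sigma_{<i})$ if $b_i=1$,
and by
\[
\kappa_i=\frac{1+t/\sigma_{\le i}}{1+t/\sigma_{<i}}
\]
if $b_i=0$. Since $\prod_{l<i}\kappa_l=(1+t/\sigma_{<i})/(1+t)$, we obtain
\[
\rho_i=\frac1{1+t}\prod_{l<i,\ l\notin D_0}\kappa_l^{-1}\quad(i\in D_0),\qquad
\rho_i=\prod_{l<i,\ l\in D_0}\kappa_l\quad(i\notin D_0).
\]
Only indices $l<k$ occur, so these depend only on $\mu$ and $t$. If $t>0$, then
every $\kappa_l>1$. Under the stated hypothesis this gives $\rho_i<\rho_m$ for
$i\in D_0$, and $\rho_i\ge1>\rho_m$ for $i\notin D_0$. If $t<0$, all the
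inequalities are reversed.
\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}\label{a:suff}

\paragraph{Condition (C3).}
For any equivalent members of $\MF$ and any exclusion $(a,R)$,
\begin{equation}\label{excl}
t(x)/\sigma_R(x)\text{ does not depend on }x_a .
\end{equation}
For an exclusion of the second kind this holds because both distributions give
$X_a$ the same conditional distribution given the other covariates. For the first
kind, $P^*(B_k=1\mid B_R=0,x)$ is a value of $Q_{\dis(k)}/Q_{\dis(k)^-}$, so it is
free of $x_a$. The same is true under $\tilde P^*$, and the ratio of the two
probabilities is $1+t/\sigma_R$.

Let $i\in R\setminus R'$ be linked to $a$ and to $a'$, so that $\{a,a',i\}$ is
linked. By Lemma \ref{perturb}, some mechanism generates
\[
P^*(b\mid x)=2^{-K}\{1+\delta(-1)^{b_i}I(x_a=x_{a'}=0)\},\qquad\delta\ne0 .
\]
For this mechanism the ratio $\phi=\sigma_R/\sigma_{R'}$ is proportional to
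$1+\delta I(x_a=x_{a'}=0)$. The following therefore holds generically, at every
value of the other covariates. If $a=a'$, then $\phi$ differs between $x_a=0$ and
$x_a=1$. If $a\neq a'$, then $\phi_{00}\phi_{11}\ne\phi_{01}\phi_{10}$, where the
subscripts give $(x_a,x_{a'})$.

Suppose that $t(x)\ne0$ for some $x$. By \eqref{excl}, $t$ stays nonzero as $x_a$
and $x_{a'}$ vary. Then $\phi=(t/\sigma_{R'})/(t/\sigma_R)$ is a function free of
$x_{a'}$ divided by a function free of $x_a$. This contradicts the preceding
paragraph, so $t=0$.

\paragraph{Conditions (C1) and (C2): the perturbations.}
Take a pair $(j,k)$ that satisfies the condition, and use the notation of section
\ref{a:pair}. Under (C2) we have $J\ge1$. Under (C1) with $J=0$, statement
\eqref{constraint} says that $P^*(B_k=1\mid b_{A_0^-},x)$ is the same at $0$ and at
$e_j$. A nonzero $t(x)$ changes the first value and not the second, so $t=0$. We
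may therefore assume $J\ge1$. If $j$ is a sample, renumber so that $\an(j)$
precedes the rest of $A_0$. This is compatible with the arrows.

Let $H$ be the set of sinks of $D_0$ other than $j$ and $k$. Then $H\subseteq M_0$,
and $H$ is nonempty because $M_0$ is. Let $m=\max H$. The sample $m$ has a child in
$A_0$, and this child is outside $D_0$. Choose a sample $s$ as follows.
\begin{itemize}
\item If $j$ is a sink of $D_0$ and $j>m$, then $m\in\an(j)$. Let $s$ be the last
sample outside $D_0$ on a directed path from $m$ to $j$.
\item Otherwise, let $s$ be the last member of $A_0^-$. If $j$ is a sample, then
$j<s$, because either $j<m$ or $j$ has a child in $D_0^-$. Hence $s$ is a parent of
$k$.
\end{itemize}
In both cases $s\in\pa(D_0)$ and $s\notin M\cup\{j\}$, and $(m,s]$ contains a member
of $A_0\setminus D_0$.

Start from any mechanism. For each $v\in\{0,e_s\}$, use Lemma \ref{perturb} with
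$C=D_0$ to add
\[
\delta_v\,\chi_{D_0\setminus\pa(D_0)}(b)\,I\{b_i=v_i\text{ for all samples }
i\in\pa(D_0)\}
\]
to $Q_{D_0}$. If $j$ is a covariate, use a separate coefficient $\delta_{v,z}$ for
each value $z$ of $x_j$. This is allowed because then $j\in\pa(D_0)$. None of these
perturbations changes $\mu$.

Let $Y_v(t)$ be the right side of \eqref{formula} for the distribution
\eqref{inflate}, computed by Lemma \ref{rho}, with the coordinates in
$A_0^-\setminus M$ set to $v$. Since $s\in\pa(D_0)\setminus M$, only the
perturbation indexed by $v$ affects $Y_v$. In the resulting change, the coordinates
in $M\setminus H$ are forced to be zero. The weight $w$ is constant in the
remaining sum over $b_H$. Terms with a $1$ in $H\setminus\{m\}$ cancel in pairs as
$b_m$ varies. So the change is
\begin{equation}\label{change}
-\delta_v\,w\,(\rho_i-\rho_m),\qquad
i=k\text{ if }v=0,\quad i=s\text{ if }v=e_s .
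\end{equation}
By Lemma \ref{rho}, the coefficient of $\delta_v$ vanishes exactly when $t=0$.

\paragraph{Conclusion under (C2).}
Fix the other covariates. Let $x_j$ take $\ell$ values, and let $t_z$ be the value
of $t$ at $x_j=z$. By \eqref{constraint} and \eqref{change}, an equivalent member
of $\MF$ must satisfy
\[
F_{v,z}(t_z)+\delta_{v,z}G_{v,z}(t_z)=\eta_v\qquad\text{for both $v$ and all }z
\]
for some $\eta\in\mathbb R^2$. The rational functions $F_{v,z}$ and $G_{v,z}$ do not
depend on $\delta$, and $G_{v,z}$ vanishes exactly at $0$.

Suppose that $t_z=0$ and $t_{z'}\ne0$ for some $z,z'$. Then $\eta$ is fixed, and
the two numbers $\delta_{v,z'}$ are rational functions of $t_{z'}$. This confines
$\delta$ to a null set.

Suppose instead that every $t_z$ is nonzero. Then all $2\ell$ coordinates of
$\delta$ are rational functions of the $\ell+2$ numbers $(\eta,t)$. If $\ell\ge3$,
this again confines $\delta$ to a null set. If $j$ is randomized, the $t_z$ are
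equal, so there are only $3<2\ell$ numbers and the same conclusion holds. In the
remaining case we have a semialgebraic map from a subset of $\mathbb R^4$ to
$\mathbb R^4$, and almost every $\delta$ has finitely many preimages.

There are finitely many values of the other covariates. So for almost every small
$\delta$, the perturbed distribution has finitely many equivalents in $\MF$, and
has only itself if $\ell\geq3$ or $j$ is randomized. Lemma \ref{generic} finishes
this case.

\paragraph{Conclusion under (C1).}
Let $Y'_v(t)$ be defined like $Y_v(t)$, but with $b_j=1$. By \eqref{constraint}, an
equivalent member of $\MF$ satisfies $Y_v=Y'_v$. If $j\in\pa(D_0)$, the indicator
shows that the perturbations do not change $Y'_v$. If $j$ is a sink of $D_0$ and
$j<m$, they again do not change $Y'_v$, because all terms cancel as $b_m$ varies.
If $j$ is a sink and $j>m$, the change is $+\delta_vw'(\rho_{i'}-\rho_m)$ with
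$w'>0$, where $i'=j$ for $v=0$ and $i'=s$ for $v=e_s$. By Lemma \ref{rho},
$\rho_{i'}-\rho_m$ has the same sign as $\rho_i-\rho_m$ in \eqref{change}.

In every case the coefficient of $\delta_v$ in $Y_v-Y'_v$ is nonzero for $t\ne0$. A
nonzero $t(x)$ therefore confines $(\delta_0,\delta_{e_s})$ to a rational curve,
one for each stratum. Lemma \ref{generic} applies again. \qed

\subsection{Proof of Theorem \ref{main}(b)}\label{a:nec}

\paragraph{Step 1: the set $L$.}
Let $E_a$ be the set of samples not linked to the covariate $a$. Since (C2) fails,
each $k\in E_a$ gives an exclusion $(a,\an(k)\setminus\{k\})$. By Lemma
\ref{algorithm}, all exclusions of the first kind arise in this way. Call $a$
\emph{restricted} if it occurs in an exclusion $(a,R)$. For such $a$ put
\[
L_a=R\setminus E_a,\qquad G_a=L_a\cup E_a .
\]
The set $L_a$ does not depend on the choice of $R$, because (C3) fails with $a=a'$.
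It is empty if $a$ is randomized.

For each $k\in E_a$ we have $L_a\subseteq\an(k)\setminus\{k\}\subseteq G_a$. So
$G_a$ is the union of the sets $\an(k)$ over $k\in E_a$, and is ancestral. Each
member of $L_a$ is a proper ancestor of each member of $E_a$, so $L_a$ is ancestral
too.

No $i\in L_a$ is a sibling of any $k\in E_a$. Otherwise a set linking $\{a,i\}$,
which is connected and lies in $\an(i)$, would lie in $\dis(k)$, and (C2) would
hold. Also $a\notin\pa(E_a)$. Lemma \ref{tp} now shows that, throughout $\MF$,
\begin{equation}\label{ci}
P^*(b_{E_a}\mid b_{L_a},x)\text{ does not depend on }x_a ,
\end{equation}
since this conditional probability is $Q_{E_a}$.

Let $a$ and $a'$ be restricted, with exclusions $(a,R)$ and $(a',R')$. A sample in
$L_a\setminus E_{a'}$ belongs to $R$ and is linked to both covariates. As (C3)
fails, it belongs to $R'$. Thus $L_a\subseteq G_{a'}$. If
$L_a\not\subseteq L_{a'}$, then $L_a$ contains a member of $E_{a'}$, and hence all
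of $L_{a'}$. So the sets $L_a$ form a chain. Let $L$ be the largest of them, or
$\emptyset$ if there are none. Then $L\neq V$, and
\[
L_a\subseteq L\subseteq G_a\qquad\text{for every restricted }a .
\]

\paragraph{Step 2: every equivalent has the form \eqref{phantom}.}
Let $(a,R)$ be an exclusion. Both $R$ and $L$ lie between $L_a$ and $G_a$. By
\eqref{ci}, $\sigma_R/\sigma_{L_a}$ and $\sigma_L/\sigma_{L_a}$ are free of $x_a$.
By \eqref{excl}, so is $t/\sigma_L$.

\paragraph{Step 3: the changes \eqref{phantom} preserve \eqref{ci}.}
Let $\mathcal N$ be the set of positive conditional distributions of $B$ given $X$
that satisfy \eqref{ci} for all restricted $a$. Apply \eqref{inflate} with
$t=u\sigma_L$. The conditional distribution in \eqref{ci} is unchanged if
$b_{L_a}\ne0$. If $b_{L_a}=0$, mass $u\sigma_L/\sigma_{L_a}$ is added at
$b_{E_a}=0$ and the result is normalized. This mass is free of $x_a$. So
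$\tilde P^*(b\mid x)$ belongs to $\mathcal N$.

If $a$ is randomized, then $L_a=\emptyset$, so $t$ is free of $x_a$. Hence the
covariate distribution under $\tilde P^*$ also obeys the design. It remains to show
that, generically, every member of $\mathcal N$ near $P^*_\theta(b\mid x)$ has the
form \eqref{model}.

\paragraph{Step 4: linear coordinates for $\mathcal N$.}
List the distinct sets among $\emptyset$, the $L_a$ and $V$ as
$V_0\subset\dots\subset V_r$, so that $V_{r-1}=L$. Any positive conditional
distribution $p$ has unique expansions
\[
p(b_{V_i\setminus V_{i-1}}\mid b_{V_{i-1}},x)=2^{-|V_i\setminus V_{i-1}|}
\Bigl\{1+\sum_{S\subseteq V_i,\ S\not\subseteq V_{i-1}}\lambda_S(x)\chi_S(b)\Bigr\}.
\]
The numbers $\lambda_S(x)$, for nonempty $S\subseteq V$, are smooth coordinates for
$p$.

The conditional distribution in \eqref{ci} is the product of the factors between
$L_a$ and $L$ and the margin of the last factor on $G_a\setminus L$. It determines
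each of these. So \eqref{ci} holds if and only if $\lambda_S$ is free of $x_a$
whenever $S\subseteq G_a$ and $S\not\subseteq L_a$. Let $T_S$ be the set of
covariates on which $\lambda_S$ is thus allowed to depend. In these coordinates,
$\mathcal N$ is an open subset of the linear space
\[
\Lambda=\{\lambda:\ \lambda_S\text{ depends only on }x_{T_S}\text{ for every }S\}.
\]

\paragraph{Step 5: $S\cup T_S$ is linked.}
Let $k=\max S$. Since (C1) fails, each $\{j,k\}$ with $j\in S$ is linked by a set
that contains $k$. Let $a\in T_S$. If $k\notin E_a$, then $\{a,k\}$ is linked by a
set that contains $k$.

If $k\in E_a$, then $a$ is restricted and $S\not\subseteq L_a$, so there is a
$j\in S\setminus G_a$. This $j$ is not in $\an(k)$. A set linking $\{j,k\}$ must
therefore contain $j$: otherwise its only sink would be $k$, and its parent $j$
would be in $\an(k)$. Moreover $j\notin E_a$, so $\{a,j\}$ is linked by a set that
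contains $j$. The union of all the sets chosen links $S\cup T_S$.

\paragraph{Step 6: the design fills $\mathcal N$ locally.}
Start with all $g_k=1/2$. Apply Lemma \ref{perturb} simultaneously with
$\Gamma=\chi_SI(x_{T_S}=z)$, for every $S$ and every $z$. For all small
$\delta\in\Lambda$ we obtain mechanisms with
\[
P^*(b\mid x)=2^{-K}\Bigl\{1+\sum_S\delta_S(x)\chi_S(b)\Bigr\}+O(\|\delta\|^2),
\]
where the right side is a polynomial in $\delta$. The coordinates of this
distribution lie in $\Lambda$, by \eqref{ci}, and equal $\delta+O(\|\delta\|^2)$.
By the inverse function theorem they cover an open subset of $\Lambda$.

For large enough state spaces, Sard's theorem now shows that the rational map
$\theta\mapsto\lambda\in\Lambda$ has full rank somewhere. It therefore has full
rank almost everywhere. At such a $\theta$, its image contains a neighbourhood of
$\lambda(\theta)$ in $\Lambda$. With Step 3, this shows that all small $u$ give
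members of $\MF$. A constant $u$ gives the target $\psi/\{1+uP^*(B_L=0)\}$, and
these values cover an open interval around $\psi$. \qed

\subsection{Proof of Proposition \ref{binary}}
The only connected set whose only sink is $3$ is $\{3\}$, and $X\notin\pa(3)$. Also
$\dis(3)=\{1,3\}$. So (C2) holds.

In this design $P^*(b_2\mid b_1,x)$ is arbitrary, and
$Q_{\{1,3\}}=P^*(b_1\mid x)P^*(b_3\mid b_1,b_2,x)$. The possible kernels
$Q_{\{1,3\}}$ are the positive mixtures of the 16 kernels in which $b_1$ is a
function of $x$ and $b_3$ is a function of $b_2$. Their affine hull is the
8-dimensional space in which the margin of $b_1$ is free of $b_2$ and the margin of
$b_3$ is free of $x$. A positive product kernel is a mixture with 16 positive
weights, so it is a relative interior point. Near such a kernel, membership in the
model therefore means that
\[
Y_c(x)=\sum_{b_1}P^*(b_1\mid x)P^*(B_3=1\mid b_1,B_2=c,x)
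\]
is free of $x$ for $c=0,1$.

Let $P^*(B_1=1\mid x)=p_x$ with $p_0\ne p_1$, let $B_2$ be a fair coin, and let
\[
P^*(B_3=1\mid b_1,b_2,x)=\tfrac12+\gamma_xb_2(b_1-p_x)/p_x
\]
with small nonzero $\gamma_0,\gamma_1$. Lemma \ref{perturb} with $C=\{1,3\}$
provides such a mechanism. Apply \eqref{inflate}, and put $\tau_x=t(x)/\{1+t(x)\}$
and $\beta_x=(1+p_x)/(1-p_x)$. Direct calculation gives
\[
\tilde Y_0(x)=\frac{1-\tau_x}{2}\Bigl(1-\frac{\tau_x}{1+\beta_x\tau_x}\Bigr),
\qquad \tilde Y_1(x)=\frac12-\gamma_x\tau_x .
\]
Near the origin, the equation for $c=0$ defines the curve
$\tau_1=\tau_0+\frac12(\beta_1-\beta_0)\tau_0^2+O(\tau_0^3)$, which has nonzero
curvature. The equation for $c=1$ is the line $\gamma_0\tau_0=\gamma_1\tau_1$.

Take $\gamma_0/\gamma_1$ close to $1$ but different from it. The line then crosses
the curve transversally at a second point near the origin. This point gives a
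member of $\MF$. Its coordinates have the same sign, so its value of $\psi$ is
different. Transversality and membership in the relative interior both persist
under small changes of the mechanism. \qed

\subsection{Proof of Theorem \ref{experiment}}
(a) Suppose that no pair is free. Then the last member of any ancestral set with at
least two members has a sibling among the others. By induction, every nonempty
ancestral set is connected. So $\an(j)\cup\an(k)$ links $\{j,k\}$, and (C1) fails.
Also $\dis(k)=\an(k)$ links $\{a,k\}$ whenever $a\in\pa(\dis(k))$, so (C2) fails.
In an exclusion $(a,R)$, no directed path leads from $a$ to $R$, so no member of
$R$ is linked to $a$. Hence (C3) fails, and every $L_a$ is empty.

(b) By Lemma \ref{tp}, $P^*(B_k=1\mid B_R=0,z)$ is a value of $Q_{\{k\}}$. It is
therefore a constant $h>0$. This says that $d_z=h\{1/(2\psi)-c_z\}$. Then
$d_0-d_1=h(c_1-c_0)$ and $d_0c_1-d_1c_0=h(c_1-c_0)/(2\psi)$, which gives
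\eqref{closed}. If one sample in $R$ responds to $Z$ and all other samples are
independent fair coins, then $c_0\ne c_1$. So this inequality is generic. \qed

\subsection{Proof of Theorem \ref{unknown}}
Let $(R,k)$ be free. By Lemma \ref{tp}, $c$ depends only on $z_R$, and
$P^*(B_k=1\mid B_R=0,z)$ depends only on $z_k$. So \eqref{line} holds with
$\nu=2^{-K}/\psi$. Generically $c$ is not constant. Since $d>0$, two values of $z$
with the same $z_k$ and different values of $c$ then determine $\nu$.

A pair that passes satisfies three sets of polynomial equations in $P$:
\begin{enumerate}
\item[(i)] $c$ depends only on $z_R$;
\item[(ii)] $d$ depends only on $(z_R,z_k)$;
\item[(iii)] for $i\in R$, the $2\times2$ table of $d$ in $(z_i,z_k)$ is singular
when the other coins are fixed.
\end{enumerate}
For a pair that is not free, it is enough to give one mechanism that violates one
of these equations, since the violation is then generic.

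If some $i\in R$ has a parent $j\in V\setminus R$, let $B_j$ respond to $Z_j$ and
$B_i$ respond to $B_j$, and make the other samples independent fair coins. This
violates (i). If $k$ has a parent $j\in V\setminus R$, the same construction with
$k$ in place of $i$ violates (ii). If $k$ has a sibling $i\in R$, Lemma
\ref{perturb} gives a mechanism with
$P^*(b\mid z)=2^{-K}\{1+\delta z_iz_k\chi_{\{i,k\}}(b)\}$. Then $d$ is proportional
to $1-\delta z_iz_k$, which violates (iii). These cases cover all pairs that are
not free. \qed

\subsection{Proof of Theorem \ref{efficient}}
The set $\overline{\mathcal M}$ and the function $\Psi$ are semialgebraic. For
large state spaces, the observed distributions $P_\theta$ are dense in
$\overline{\mathcal M}$. So the dimension $d$ of $\overline{\mathcal M}$ is the
generic rank of $\theta\mapsto P_\theta$. By stratification \cite{bcr}, there is a
closed semialgebraic set of dimension less than $d$ outside which
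$\overline{\mathcal M}$ is a smooth $d$-dimensional manifold and $\Psi$ is smooth.
The preimage of this set is null.

Take $\theta$ outside that preimage and outside the exceptional set of Theorem
\ref{main}(a). Then $\Psi(P_\theta)=\psi$. The Kullback--Leibler divergence from
$P_n$ to $\hat P_n$ is at most that from $P_n$ to $P_\theta$, so $\hat P_n$ is
consistent. Near $P_\theta$, the set $\overline{\mathcal M}$ is a smooth
multinomial model with positive cell probabilities. The maximum likelihood
estimator in such a model is asymptotically linear and efficient \cite{birch}. The
delta method carries both properties over to $\Psi(\hat P_n)$. \qed

\end{document}
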